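# An Averaging Proof of Convergence for the Vectorial Kernel Orthogonal Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a simpler proof of the convergence theorem of Wirtz and Haasdonk for the vectorial kernel orthogonal greedy algorithm (VKOGA). Both the a-priori and the a-posteriori bound are obtained under the original hypotheses and with the original constants. Prolonging each greedy step to a prescribed length produces approximants whose errors are bounded and have pairwise non-positive scalar products. The theorem follows by averaging these approximants once. No recursion for the error, induction or telescoping sum is needed.

**Keywords** greedy approximation, kernel methods, vector approximation, orthogonal pursuit, convergence rates

&nbsp;

Greedy algorithms build sparse approximations by selecting one element of a dictionary at a time. For the orthogonal greedy algorithm in a Hilbert space, the error after $m$ steps is of order $m^{-1/2}$ whenever the target has an absolutely summable expansion [2], see [6, 10] for simultaneous and weak variants. The VKOGA of Wirtz and Haasdonk [13] extends the f/P-Greedy kernel algorithm [8] to functions with $q$ components that share one set of centers. Their main result [13, Theorem 3] is a bound of the same order, together with an a-posteriori refinement that accounts for the decay of the power function.

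Bounds of this kind are usually proved in two stages [11, Chapter IV]: one derives an inequality between consecutive errors and then solves the resulting recursion. This is the route of [2, 13], of the compact presentation in [1, Theorem 2.1] and of the recent kernel results in [5]. A dual argument, which telescopes the norms of rescaled residuals, appears in the work of Li and Zhang [7].

There is a more direct explanation for the rate. In Maurey's argument [9], one averages $m$ random approximants with bounded, uncorrelated errors. This shows that good approximants exist, but says nothing about greedily selected centers, and the greedy counterpart due to Jones [4] is again recursive. In this work we show that the spaces selected by the VKOGA already contain approximants which can be averaged in Maurey's way. The weights are the inverse-square weights that also link orthogonal and minimal residuals in Krylov subspace methods [3]. Averaging and the choice of weights are thus classical. Our contribution is their application through Definition 4 and Lemma 1, which we have not seen elsewhere.

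Section 1 fixes the notation and states the algorithm. Section 2 contains the complete proof, which relies on none of the cited results. We compare it with earlier proofs in Section 3 and conclude in Section 4.

## 1 Preliminaries

### 1.1 Kernels and vectorial spaces

Let $K$ be a symmetric kernel on $\Omega\subset\mathbb R^d$ with positive semi-definite kernel matrices and $K(x,x)=1$ for all $x$. Let $\mathcal H$ be its reproducing kernel Hilbert space, so that $\|K(x,\cdot)\|_{\mathcal H}=1$. For $q\in\mathbb N$, elements of $\mathcal H^q$ are printed in bold, and scalar products and norms without subscript refer to
$$\langle \boldsymbol f,\boldsymbol g\rangle:=\sum_{j=1}^q\langle f_j,g_j\rangle_{\mathcal H}.$$

**Definition 1 (Target class)** For $M>0$, the class $\mathcal H^q_M$ consists of all $\boldsymbol f\in\mathcal H^q$ that have an expansion
$$f_j=\sum_{l=0}^\infty\alpha^j_lK(y_l,\cdot),\qquad y_l\in\Omega,\qquad \sum_{l=0}^\infty|\alpha_l^j|\le M,\qquad j=1,\dots,q. \tag{1}$$

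### 1.2 Projection and orthogonal remainders

For finite $X\subset\Omega$, let $\mathcal H^X$ be the span of $\{K(x,\cdot)\mid x\in X\}$ and $\mathcal P_X$ the orthogonal projection onto it.

**Definition 2 (Remainders)** The orthogonal remainder at $x\in\Omega$ is
$$\tilde\phi_x:=(I-\mathcal P_X)K(x,\cdot).$$
We put $\Omega_X:=\{x\in\Omega\mid\tilde\phi_x=0\}$, and $\phi_x:=\tilde\phi_x/\|\tilde\phi_x\|_{\mathcal H}$ for $x\notin\Omega_X$.

**Definition 3 (Gain function)** For $\boldsymbol f\in\mathcal H^q$ and $x\in\Omega\setminus\Omega_X$, let
$$G_{X,\boldsymbol f}(x):=\sum_{j=1}^q\langle f_j,\phi_x\rangle_{\mathcal H}^2 .$$

### 1.3 The vectorial greedy algorithm

---

**Algorithm 1** VKOGA [13, Algorithm 3]

Given $\boldsymbol f\in\mathcal H^q$, start from $X_0:=\emptyset$ and $\boldsymbol f^0:=0$. For $k=1,2,\dots$ take
$$x_k\in\operatorname*{arg\,max}_{x\in\Omega\setminus\Omega_{X_{k-1}}}G_{X_{k-1},\boldsymbol f}(x),\qquad X_k:=X_{k-1}\cup\{x_k\},\qquad \boldsymbol f^k:=(\mathcal P_{X_k}f_j)_{j=1}^q. \tag{2}$$

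---

As in [13], the maxima are assumed to exist; Remark 1 covers approximate maximizers. If $\Omega_{X_k}=\Omega$, then $\boldsymbol f^k=\boldsymbol f$ and the algorithm ends. All indices below refer to steps that are carried out.

Remainders with respect to $X_k$ are written $\tilde\phi^k_x$ and $\phi_x^k$. The a-posteriori bound involves the numbers
$$c_k:=\sup_{x\in\Omega}\|\tilde\phi_x^{k-1}\|^2_{\mathcal H},\qquad k\ge1 .$$
They satisfy $0<c_k\le1$, because $\tilde\phi^{k-1}_{x_k}\neq0$ and remainders are orthogonal projections of unit vectors.

Finally, let $V_k:=(\mathcal H^{X_k})^q$. The affine space $\boldsymbol f+V_k$ consists of the errors of all approximants from $V_k$. As $\boldsymbol f^k$ is the orthogonal projection of $\boldsymbol f$ onto $V_k$, the residual $\boldsymbol r^k:=\boldsymbol f-\boldsymbol f^k$ is orthogonal to $V_k$ and is the shortest element of $\boldsymbol f+V_k$.

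## 2 Convergence by averaging

Throughout this section, Algorithm 1 is applied to a fixed $\boldsymbol f\in\mathcal H^q_M$.

### 2.1 Algorithm analysis

We first name the length and the direction of the $k$-th step. Let $\gamma_k:=G_{X_{k-1},\boldsymbol f}(x_k)^{1/2}$ and write
$$\big(\langle f_j,\phi^{k-1}_{x_k}\rangle_{\mathcal H}\big)_{j=1}^q=\gamma_k\xi_k$$
with a unit vector $\xi_k\in\mathbb R^q$. By construction, $\boldsymbol\psi^k:=\phi^{k-1}_{x_k}\,\xi_k$ is a unit vector in $V_k$, orthogonal to $V_{k-1}$, with $\langle\boldsymbol f,\boldsymbol\psi^k\rangle=\gamma_k$.

We now move from $\boldsymbol f^{k-1}$ in this direction by a prescribed distance $L_k$ and record the error.

**Definition 4 (Errors of the prolonged steps)** Let $L_0:=\sqrt q\,M$ and $\boldsymbol e^0:=\boldsymbol f$. For $k\ge1$ let
$$L_k:=qM\sqrt{c_k},\qquad \boldsymbol e^k:=\boldsymbol r^{k-1}-L_k\boldsymbol\psi^k\ \in\ \boldsymbol f+V_k .$$

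**Lemma 1 (Obtuse errors)** *We have $\|\boldsymbol e^k\|\le L_k$ for $k\ge0$, and $\langle\boldsymbol e^i,\boldsymbol e^k\rangle\le0$ for $0\le i<k$.*

*Proof.* By (1), $\|f_j\|_{\mathcal H}\le M$ for each $j$, so $\|\boldsymbol e^0\|\le L_0$.

Let $k\geq1$. Applying $I-\mathcal P_{X_{k-1}}$ to (1) gives $r_j^{k-1}=\sum_l\alpha_l^j\tilde\phi^{k-1}_{y_l}$. The selection rule (2) gives $|\langle f_j,\tilde\phi_x^{k-1}\rangle_{\mathcal H}|\le\sqrt{c_k}\,\gamma_k$ for all $j$ and all $x\in\Omega$. Since $\boldsymbol e^k\perp V_{k-1}$, every $\boldsymbol v\in\boldsymbol f+V_{k-1}$ therefore satisfies
$$\langle\boldsymbol v,\boldsymbol e^k\rangle=\langle\boldsymbol f,\boldsymbol e^k\rangle=\sum_{j,l}\alpha_l^j\langle f_j,\tilde\phi_{y_l}^{k-1}\rangle_{\mathcal H}-L_k\gamma_k\le\big(qM\sqrt{c_k}-L_k\big)\gamma_k=0. \tag{3}$$
The choice $\boldsymbol v=\boldsymbol e^i$ gives the second claim. The choice $\boldsymbol v=\boldsymbol r^{k-1}$ gives $\|\boldsymbol e^k\|^2\le\|\boldsymbol e^k-\boldsymbol r^{k-1}\|^2=L_k^2$. □

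### 2.2 Convergence analysis

The following statement is [13, Theorem 3].

**Theorem 1 (Convergence rates of the VKOGA)** *For $M>0$, $\boldsymbol f\in\mathcal H^q_M$ and $m\ge0$, the approximants of Algorithm 1 satisfy*
$$\|\boldsymbol f-\boldsymbol f^m\|\le\sqrt q\,M\Big(1+\frac1q\sum_{k=1}^m\frac1{c_k}\Big)^{-1/2}\le\sqrt q\,M\Big(1+\frac mq\Big)^{-1/2}. \tag{4}$$

*Proof.* Let $S:=\sum_{k=0}^mL_k^{-2}$ and $\lambda_k:=L_k^{-2}/S$. These weights are positive and sum to one, so $\sum_k\lambda_k\boldsymbol e^k$ lies in $\boldsymbol f+V_m$, whose shortest element is $\boldsymbol f-\boldsymbol f^m$. Expanding the square and using Lemma 1, we get
$$\|\boldsymbol f-\boldsymbol f^m\|^2\le\Big\|\sum_{k=0}^m\lambda_k\boldsymbol e^k\Big\|^2\le\sum_{k=0}^m\lambda_k^2L_k^2=\frac1S=qM^2\Big(1+\frac1q\sum_{k=1}^m\frac1{c_k}\Big)^{-1}.$$
The second inequality in (4) follows from $c_k\le1$. □

**Remark 1 (Other selection rules)** The expansion (1) and the rule (2) were used only to obtain
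$$\|\boldsymbol f\|\le L_0,\qquad\langle\boldsymbol f,\boldsymbol r^{k-1}\rangle\le L_k\gamma_k\quad(k\ge1). \tag{5}$$
Hence $\|\boldsymbol f-\boldsymbol f^m\|^2\le(\sum_{k=0}^mL_k^{-2})^{-1}$ holds for any centers $x_k\notin\Omega_{X_{k-1}}$ and any positive numbers $L_k$ satisfying (5). This covers two familiar variants.

- Suppose that only $\gamma_k^2\ge t_k^2\sup_xG_{X_{k-1},\boldsymbol f}(x)$ with $0<t_k\le1$, in the manner of [10]. Then the first bound in (4) holds with $c_k/t_k^2$ in place of $c_k$. This is useful because the supremum need not be attained [12, §2.2].
- Suppose that $x_k$ maximizes $\sum_j\langle f_j,\tilde\phi_x^{k-1}\rangle_{\mathcal H}^2$, which is the WSOGA2 rule [13, Algorithm 4]. Then $|\langle f_j,\tilde\phi_x^{k-1}\rangle_{\mathcal H}|\le\|\tilde\phi^{k-1}_{x_k}\|_{\mathcal H}\,\gamma_k$ for all $j$ and $x$. Hence (4) holds with $\|\tilde\phi^{k-1}_{x_k}\|_{\mathcal H}^2$ in place of $c_k$.

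## 3 Analytical comparison with earlier proofs

The proof in [13] rests on Lemmas 2–6 of that paper, two of which are inductions, and on a chain of estimates with fourth powers. It can be shortened by known means, so we compare with the shortest arguments known to us, transferred to the present setting. All of them, like ours, use an estimate of type (5), which is classical [2, 4]. They differ in what comes after it. We write $a_k:=\|\boldsymbol r^k\|^2$.

The *recursive argument* of [2] and [1, Theorem 2.1] identifies $\langle\boldsymbol f,\boldsymbol r^{k-1}\rangle$ with $a_{k-1}$ and establishes the decrease $a_k\le a_{k-1}-\gamma_k^2$. Together with (5), this gives
$$a_k\le a_{k-1}\big(1-a_{k-1}/L_k^2\big).$$
This nonlinear recursion must then be solved. One either uses induction, or excludes vanishing errors, divides by $a_ka_{k-1}$, invokes monotonicity and telescopes, as in [7, Lemma 3.5].

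The *dual argument* occurs within the proof of an entropy bound in $L_p$ [7, Theorem 2.4]. In a Hilbert space it amounts to excluding vanishing errors and rescaling the residuals to $\boldsymbol r^k/a_k$. One proves a telescoping identity for these vectors, bounds each increment from below by the Cauchy–Schwarz inequality, and sums.

The *relaxation argument* of [4] and [1, Theorem 2.2] is closest in spirit to ours. It compares each step with a convex combination of the preceding approximant and one scaled dictionary element. The cross term is controlled only against the preceding error. In the scalar a-priori case this leaves a recursion $a_k\le(1-1/k)^2a_{k-1}+C/k^2$, which is solved by induction.

These arguments are also short, but each has to quantify the progress of a single step and then accumulate it. Section 2 does neither. By (3), the estimate (5) already gives the sign of the scalar product of $\boldsymbol e^k$ with *all* earlier errors at once. After that, the proof only expands two squares. It never compares two consecutive residuals, and since it does not divide by a residual norm, exact recovery needs no separate treatment. It also explains the form of the a-posteriori bound, whose square is the minimum of $\sum_k\lambda_k^2L_k^2$ over all weights that sum to one.

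## 4 Conclusion & Perspectives

Both VKOGA bounds follow from one sign condition and one weighted average. The only property of the kernel translates that enters is their unit norm. The argument therefore applies to any normalized dictionary in a real Hilbert space, and for $q=1$ the second case of Remark 1 recovers the bound $M(m+1)^{-1/2}$ for the orthogonal greedy algorithm [1, 2]. The scalar product is essential in Lemma 1, and we do not know whether a similar single averaging step is available for Chebyshev greedy algorithms in Banach spaces.
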